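# Exact Learning of All Shallow Equational Theories

Claude

*Autonomous unpublished manuscript*

**Abstract**

A finite set of equations is *shallow* if its variables occur at depth at most one. Caulfield and Tiwari showed that, over a fixed alphabet, such theories can be learned in polynomial time from membership and equivalence queries, provided that no equation is *collapsing*. The proviso excludes idempotence, unit laws and projections, and they left the general case open.

This paper gives a polynomial-time algorithm for all shallow theories. It uses ground membership queries and no auxiliary symbols, and it returns a canonical presentation of polynomial size. It asks at most $n+1$ equivalence queries, where $n$ is an invariant of the theory that is at most linear in the number of equations. Three unconditional lower bounds complement the algorithm. The bound $n+1$ is optimal for polynomial-time learners. The exponent of the running time must grow linearly with the arity. Finally, once variables may occur at depth two, no polynomial-time learner exists, even for theories with an easy ground word problem.

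## 1. Introduction

Equations specify data types and programs by saying which expressions denote the same object. When the equations are unknown, one may still be able to compare concrete expressions and to test a proposed specification. This is the minimally adequate teacher of grammatical inference, from which one can efficiently learn regular languages (Angluin, 1987) and regular tree languages (Sakakibara, 1990). Those algorithms identify a congruence with finitely many classes, whereas an equational theory usually has infinitely many. Other work studies the learning of directed rewrite rules from entailment (Arimura et al., 2000), or uses known rewrite rules as advice for learning a tree automaton (Kopystiański and Otop, 2026).

Shallow theories are a natural target, since their word problem is decidable (Comon et al., 1994), and in polynomial time over a fixed alphabet (Nieuwenhuis, 1996). The closest work to ours is *Exact Learning of Equational Theories* by Caulfield and Tiwari, who learn the non-collapsing shallow theories in polynomial time. Their algorithm collects the *essential classes*, which cannot be replaced by variables. They ask whether collapsing equations such as $f(x,x)\approx x$ can be admitted, and name the lack of a bound on the number of essential classes as the obstacle.

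We answer this question. We show that every shallow theory has a small *base*, a set of classes outside which all classes behave alike (Theorem 2). For a presentation $E$ of maximum arity $d$, the smallest base has $n\le 2d(d+1)|E|$ elements. Our learner charges each counter-example to an element of this base, so it needs at most $n+1$ equivalence queries (Theorem 9). It never has to solve a word problem. We then show that the number of equivalence queries is optimal, that the restriction to depth one cannot be relaxed to depth two, and that the bound on the arity cannot be dropped (Section 5).

Three ideas are taken from Caulfield and Tiwari: signature equations, the use of $2d$ ordinary terms as stand-ins for variables, and the search inside a counter-example for a missing class. Testing patterns through ground instances also appears in Arimura et al. (1995). The proof of Theorem 2 follows a congruence closure in the manner of Kozen (1977). For presentations without variables, a related description by finite partial algebras is given by Jia et al. (2026).

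## 2. Notation and Background

For standard notions see Baader and Nipkow (1999). The finite ranked alphabet $\Sigma$ contains a constant, and $d\ge1$ bounds its arities. The size $\|\cdot\|$ counts symbol occurrences, with terms written as trees. A *presentation* $E$ is a finite set of equations, and its *ground theory* is the set of ground equations it proves. We write $E\equiv_G H$ if the ground theories coincide.

Let $A$ be the algebra of ground terms modulo $E$. Its elements are called *classes*. We write $[t]$ for the class of $t$, and $[S]$ for the set of classes of the terms in $S$.

In a *shallow* presentation, each side of an equation is a variable or a term $f(t_1,\dots,t_k)$, $k\ge0$, in which each $t_i$ is a variable or ground. Let $R$ be the set of ground terms that occur as such a $t_i$, and let $R^*$ be the set of their subterms. Then $|R|\le2d|E|$ and $|R^*|\le\|E\|$.

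Fix an order on $\Sigma$. Order ground terms by size, then by root symbol, then by their arguments from left to right. Replacing a subterm by a smaller one makes a term smaller. A *least term* is the first term of its class. The proper subterms of a least term are least terms of other classes. The first term of all is a constant, denoted $o$.

A *membership query* asks whether a ground equation follows from the target $E$. An *equivalence query* submits a presentation $H$ over $\Sigma$. The teacher either confirms $H\equiv_G E$ or returns a ground equation proved by exactly one of the two. Learners are deterministic. A learner runs in *polynomial time* if, at every moment, its running time is polynomial in $|\Sigma|$, $\|E\|$ and the size $m$ of the largest counter-example so far.

## 3. Properties of Shallow Theories

In this section $E$ is shallow. The proofs are in the appendix.

### 3.1 Signature Equations

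A *signature* is a tuple $\langle f,z_1,\dots,z_k\rangle$, where $f$ has arity $k$ and each *entry* $z_i$ is a class or a variable. A *side* is a signature, or else a single class or variable, which is then its own only entry. A side without variables is *ground* and has an evident *value* in $A$. A ground term $t=f(t_1,\dots,t_k)$ has the signature $sig(t):=\langle f,[t_1],\dots,[t_k]\rangle$, of value $[t]$. A ground signature is *proper* if its value is not one of its entries. Every class is the value of a proper signature, for instance that of its least term.

A *signature equation* $l\approx r$ is a pair of sides, taken up to renaming of variables. Its *parameters* are the classes among its entries. Assigning classes to its variables gives an *instance*. The equation *holds on* $T\subseteq A$ if the two sides have equal values under every assignment into $T$. It is *valid* if it holds on $A$. A signature $l$ is *projective* if $l\approx z$ is valid for some entry $z$ of $l$. We write $e[z:=y]$ for the result of replacing the entry $z$ by a fresh variable $y$ throughout $e$.

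A signature equation has at most $2d$ entries. The number of signature equations with parameters in a finite set $C$ is therefore at most
$$(|\Sigma|+1)^2(|C|+2d)^{2d}.\tag{1}$$

Let $P\subseteq A$. For ground sides $u,v$, write $u\equiv_P v$ if $\rho u$ and $\rho v$ have the same value for every map $\rho:A\to A$ that fixes each class in $P$. Here $\rho$ acts on entries and need not be a homomorphism. The relation $\equiv_P$ is an equivalence, and it grows with $P$.

An assignment is *$P$-generic* for $e$ if it sends the variables of $e$ to distinct classes that are neither in $P$ nor parameters of $e$. If $|T\setminus P|\ge2d$, every signature equation has a $P$-generic assignment into $T$.

**Lemma 1** *Let $\gamma$ be $P$-generic for $e=(l\approx r)$, and suppose $\gamma l\equiv_P\gamma r$. Then $e$ is valid, and so is $e[p:=y]$ for every parameter $p\notin P$.*

### 3.2 Bases

A set $P\subseteq A$ is a *base* if, whenever ground signatures $u,v$ have the same value $a$ and $v$ is proper, at least one of the following holds:

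- **(B1)** $u\equiv_P v$;
- **(B2)** $a$ is an entry of $u$, and $u\equiv_P a$.

Every superset of a base is a base. The *base size* $n$ is the smallest cardinality of a base. It depends only on the ground theory.

**Theorem 2** *There is a base $P\subseteq[R^*]$ with $|P|\le(d+1)|R|$. Hence $n\le\min\{\|E\|,\,2d(d+1)|E|\}$. If no side of an equation of $E$ is a variable, then $[R]$ is a base.*

The last sentence is essentially Lemma 3 of Caulfield and Tiwari. Collapsing equations cause two new difficulties.

**Example 1** *Let $\Sigma:=\{f:1,g:1,\mathsf a:0\}$ and $E:=\{f(x)\approx x\}$. For every ground $t$, the signatures $\langle f,[g(t)]\rangle$ and $\langle g,[t]\rangle$ have the same value, and changing the entry $[t]$ alone destroys the equality. The substitution test that detects essential classes in the non-collapsing case thus flags all of the infinitely many classes. This is the reason for (B2).*

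**Example 2** *Let $E:=\{f(x,g(\mathsf b))\approx x,\ f(g(\mathsf c),y)\approx y\}$. Both equations apply to $f(g(\mathsf c),g(\mathsf b))$, so $E$ proves $g(\mathsf b)\approx g(\mathsf c)$. The integers form a model with $f$ as addition, $\mathsf b=1$, $\mathsf c=2$, $g(0)=1$ and $g=0$ elsewhere. It shows that $\langle g,[\mathsf b]\rangle$ and $\langle g,[\mathsf c]\rangle$ are proper and not related by $\equiv_{[R]}$. So the classes at depth one need not form a base.*

A base makes validity a finite matter.

**Lemma 3** *Let $P$ be a base and $|T\setminus P|\ge2d$. Every signature equation that holds on $T$ is valid.*

To turn signature equations into ordinary equations, we use a *set of names*: a subterm-closed set of pairwise inequivalent ground terms. If the class $a$ contains a name, we denote it by $\tau(a)$ and put $\beta(a):=sig(\tau(a))$. This signature is proper. For a set $F$ of signature equations with named parameters, let $F^\tau$ be obtained by writing each parameter as its name and reading signatures as terms. Its equations are shallow. If $F$ consists of valid equations, every ground consequence of $F^\tau$ is true in $A$.

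A ground term $t$ with a named class is *explained* by $F$ if $sig(t)\approx\beta([t])$ or $sig(t)\approx[t]$ is an instance of a member of $F$.

**Lemma 4** *Suppose the parameters of $F$ and the classes of all subterms of $t$ are named.*

*(a) If $F$ explains every subterm of $t$, then $F^\tau$ proves $t\approx\tau([t])$.*

*(b) Let $P$ be a base, and let $F$ contain all valid signature equations with parameters in $C$. If $F$ does not explain $t$, then $sig(t)$ or $\beta([t])$ has an entry in $P\setminus C$.*

Lemma 4 does not use shallowness. Taking $C=P$ gives a converse to Theorem 2, in the spirit of the Myhill–Nerode theorem: a congruence on ground terms has a shallow presentation exactly when it has a finite base.

### 3.3 The Canonical Presentation $E_{can}$

Example 1 shows that only some equations should count as evidence that a class is essential. Call a valid signature equation $l\approx r$ *tight* if it has one of two forms:

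- **(I)** $l$ and $r$ are non-projective signatures;
- **(II)** $l$ is a signature, $r$ is an entry of $l$, and $l[r:=y]\approx r$ is not valid.

A class $p$ is *essential* if it is a parameter of a tight equation $e$ such that $e[p:=y]$ is not valid. Let $\mathcal{EC}$ be the set of essential classes. Let $E_{can}$ consist of all valid signature equations with parameters in $\mathcal{EC}$, written with the least terms as names. Up to renaming of variables, it is determined by the ground theory and the order on $\Sigma$.

**Proposition 5** *$\mathcal{EC}$ is a base, and $E_{can}\equiv_G E$.*

### 3.4 Bounding the Size of $E_{can}$

**Lemma 6** *Let $P$ be a base with $|A\setminus P|\ge2d$. For each $a\in P$ choose a proper signature $v_a$ of value $a$. Every essential class lies in $P$ or is an entry of some $v_a$.*

**Lemma 7** *If the subterms of a least term meet at most $j$ classes outside $[R^*]$, the term has size at most $(d+1)^j(\|E\|+1)$.*

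**Theorem 8** *We have $|\mathcal{EC}|\le(d+1)n+2d$ and $|E_{can}|\le(|\Sigma|+1)^2((d+1)n+4d)^{2d}$. The least term of an essential class has size at most $(d+1)^{2d}(\|E\|+1)$.*

## 4. Learning From Queries and Counter-Examples

The main result is the following.

**Theorem 9** *There is an algorithm with the following properties, given $\Sigma$ and a teacher for any shallow presentation $E$ of base size $n$.*

*(a) It finds a shallow $H\equiv_G E$ with at most $n+1$ equivalence queries.*

*(b) It does so in time $(m+1)^{O(1)}(|\Sigma|+\|E\|+d)^{O(d)}$. No hypothesis has more than $(|\Sigma|+1)^2(2d(n+2))^{2d}$ equations.*

*(c) It then computes $E_{can}$, using only membership queries, in further time $(|\Sigma|+\|E\|+d+m)^{O(d)}$.*

*In particular, for bounded arity, all shallow theories are learnable in polynomial time.*

The algorithm stores a subterm-closed set $S$ of ground terms and a set of classes $C\subseteq[S]$. Both are initially empty. Classes are represented by terms and compared by membership queries. Round $i=1,2,\dots$ has four steps.

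1. While $|C|<i-1+2d$ and $C\ne A$, find the first ground term whose class is outside $C$. Add its subterms to $S$ and its class to $C$.
2. Choose names for the classes in $[S]$. Let $F$ be the set of signature equations that have parameters in $C$ and hold on $C$.
3. Submit $H:=F^\tau$. If the teacher accepts, stop.
4. Add the subterms of the counter-example to $S$. Name their classes, keeping the names of step 2. If $F$ fails to explain one of these subterms, choose such a subterm $t$ and add the entries of $sig(t)$ and $\beta([t])$ to $C$.

### 4.1 Finding New Classes and Names

For step 1, we list the least terms $t_1<t_2<\cdots$ in order, as in Knuth (1977). The arguments of a least term are earlier least terms. Hence $t_{j+1}$ is the first term with arguments among $t_1,\dots,t_j$ that is equivalent to none of $t_1,\dots,t_j$. If there is no such term, the list exhausts $A$. We stop at the first class outside $C$, so at most $|C|+1$ terms are listed.

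For step 2, we discard earlier names and scan $S$ by increasing size. When $f(s_1,\dots,s_k)$ has an unnamed class, that class receives the name $f(\tau([s_1]),\dots,\tau([s_k]))$. By induction, $\|\tau([s])\|\le\|s\|$ for all $s\in S$. Step 4 applies the same rule to the new terms. Whether a signature equation holds on $C$ is decided by at most $|C|^{2d}$ membership queries.

### 4.2 Counting the Counter-Examples

We claim that for every base $P$,
$$|C\cap P|\ge i\quad\text{after step 4 of round } i.\tag{2}$$
Assume that $|C\cap P|\ge i-1$ when round $i$ begins, and consider $C$ after step 1.

Suppose first that $C\ne A$ and $|C\setminus P|<2d$. Then $|C|\ge i-1+2d$, so already $|C\cap P|\ge i$. In this case the hypothesis may be unsound, and we need nothing from the counter-example.

Otherwise $C=A$ or Lemma 3 applies. In either case $F$ is exactly the set of valid signature equations with parameters in $C$. The counter-example $s\approx s'$ is then true in $A$ and not provable from $H$. If all its subterms were explained, Lemma 4(a) would prove both sides equal to the name of their common class. So step 4 finds an unexplained subterm, and by Lemma 4(b) it adds a class of $P\setminus C$. This proves (2).

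Applying (2) to a smallest base shows that there are at most $n$ counter-examples. This proves Theorem 9(a).

### 4.3 Running Time

Step 4 adds at most $2d$ classes. Thus $|C|\le2di\le2d(n+1)$ at the query of round $i$, and (1) gives the bound on the hypotheses. Every term added in step 1 is the least term of a class in $C$, so $|S|\le nm+2d(n+1)$.

It remains to bound the size of these terms. By Theorem 2, $[R^*]$ is a base. Just before step 1 of round $i$ adds a class, we have $|C|\le i-2+2d$, and (2) gives $|C\cap[R^*]|\ge i-1$. So at most $2d-1$ classes of $C$ lie outside $[R^*]$. All proper subterms of the new term have classes in $C$. By Lemma 7, its size is at most $(d+1)^{2d}(\|E\|+1)$.

Each round performs the enumerations of Section 4.1, sorts $S$ into classes with at most $|S|^2$ queries, and matches at most $m$ subterms against $F$. The number of candidates in each enumeration is $(|\Sigma|+|C|+d)^{O(d)}$. Since $n\le\|E\|$, Theorem 9(b) follows.

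### 4.4 Recovering $E_{can}$

Once $H$ is accepted, put $D:=[S]$. The ground arguments in $H$ and their subterms are names. So Theorem 2, applied to $H$, shows that $D$ is a base. Enlarge $D$ to a set $T$ by adding $2d$ classes one at a time, each the value of a signature over the current set. If this becomes impossible, then $T=A$. In either case, membership queries now decide the validity of signature equations, by Lemma 3.

If $T=A$, we find the essential classes by exhaustive search and their least terms as in Section 4.1. Otherwise Lemma 6, with $v_a=\beta(a)$, gives $\mathcal{EC}\subseteq D$. In a tight equation showing that $p$ is essential, replace the inessential parameters by fresh variables one at a time. The equation stays tight, as shown in the proof of Proposition 5. It still becomes invalid when $p$ is replaced, because it has only become more general. A search through the equations with parameters in $D$ therefore finds $\mathcal{EC}$.

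Now let $u$ be the signature of the least term of some $a\in D$. It is proper, so $u\equiv_D\beta(a)$. Sending every class outside $D$ to $[o]$ leaves $\beta(a)$ unchanged, and hence preserves the value of $u$. Since $[o]\in D$ from round 1, an entry of $u$ outside $D$ would yield a smaller term in $a$. By induction, all subterms of the least term of $a$ have classes in $D$. The enumeration of Section 4.1, restricted to classes in $D$, therefore finds these least terms.

We can now list $E_{can}$. The searches have size $(|\Sigma|+|T|+d)^{O(d)}$, and constructing $T$ multiplies the largest term size by at most $(d+1)^{2d}$. This completes the proof of Theorem 9. ■

**Example 3** *Let $\Sigma:=\{f:1,\mathsf a:0,\mathsf b:0,\mathsf c:0\}$ with $\mathsf a<\mathsf b<\mathsf c$, and let $E:=\{f(\mathsf a)\approx\mathsf a,\ f(\mathsf b)\approx\mathsf b\}$. Round 1 has $C=\{[\mathsf a],[\mathsf b]\}$, so the hypothesis contains the false law $f(x)\approx x$. Suppose the teacher returns $f(\mathsf c)\approx\mathsf c$. Both subterms are explained by trivial equations, so step 4 leaves $C$ unchanged. Round 2 adds $[\mathsf c]$ in step 1. The false law disappears, and the hypothesis is accepted.*

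## 5. Limits of Learning From Queries

In this section a hypothesis may be any presentation over $\Sigma$, shallow or not.

### 5.1 The Number of Equivalence Queries

**Proposition 10** *Let $\Sigma:=\{f_0:1,f_1:1,g:1,\mathsf a:0,\mathsf b:0\}$. For every $n$, every polynomial-time learner for variable-free presentations over $\Sigma$ can be forced to ask $n+1$ equivalence queries on a target of base size at most $n$.*

**Proof** Call the $2^\lambda$ terms of size $\lambda+1$ over $\{f_0,f_1,\mathsf a\}$ *keys*. For a set $Y$ of keys, let $E_Y:=\{g(s)\approx\mathsf b\mid s\in Y\}$. Its base size is at most $|Y|$, by Theorem 2. Two terms are equivalent exactly when they coincide after each $g(s)$ with $s\in Y$ is replaced by $\mathsf b$. So the answer to a membership query depends only on which of the keys occurring in it belong to $Y$.

The teacher starts with $Y=\emptyset$ and answers membership queries according to the current $Y$. For each of the first $n$ hypotheses $H$, it picks a key $s$ that has occurred in no membership query or counter-example. It returns $g(s)\approx\mathsf b$, and adds $s$ to $Y$ exactly if $H$ does not prove this equation.

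All answers remain correct for the current $E_Y$. Before an $(n+1)$-st equivalence query, the learner therefore spends time polynomial in $(n+1)\lambda$. For large $\lambda$, an unused key always remains. Adding it to $Y$ gives a different theory with the same answers, so the learner cannot stop before that query. ■

### 5.2 Variables at Depth Two

The next lemma is an adversary argument of a familiar kind (Angluin, 1988; Hellerstein et al., 1996). The algebra is required to be finite so that the learner cannot gain time by provoking long counter-examples.

**Lemma 11** *Let $\mathcal B$ be a finite algebra in which every element is the value of a ground term of size at most $\mu$. Let $\theta$ be the set of ground equations true in $\mathcal B$, and suppose every presentation with ground theory $\theta$ has at least $M$ equations. Let $E_1,\dots,E_L$ have distinct ground theories, such that on each ground equation at most two of them disagree with $\theta$. Then every learner for $E_1,\dots,E_L$ can be forced to ask at least $(L-1)/2$ queries or to submit at least $M$ equations in one hypothesis. Counter-examples of size at most $(d+1)\mu+1$ suffice.*

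**Proof** Fix a term $t_b$ of size at most $\mu$ for each element $b$. Let $H$ have fewer than $M$ equations. If $H$ proves all the equations $f(t_{b_1},\dots,t_{b_k})\approx t_{f(b_1,\dots,b_k)}$, then it proves every ground term of value $b$ equal to $t_b$. Its ground theory then strictly contains $\theta$, so it proves $t_b\approx t_{b'}$ for some $b\ne b'$. In every case, $H$ disagrees with $\theta$ on an equation of the stated size.

The teacher answers membership queries according to $\theta$, and answers each such $H$ with such an equation. Each answer is incorrect for at most two targets. After fewer than $(L-1)/2$ answers, at least two targets remain, so the learner must continue. ■

**Theorem 12** *Over a fixed alphabet there is, for each $\lambda\ge1$, a family of presentations of size $O(\lambda^3)$ with variables at depth at most two and with a polynomial-time ground word problem, on which every learner needs at least $2^{\lambda-1}$ steps. This holds with counter-examples of size $O(\lambda^2)$.*

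**Proof** The idea is to hide a short proof of exponentially many equations behind a key.

*The algebras.* The alphabet has constants $0,\varepsilon,\bot$, unary symbols $succ,g,g'$, binary symbols $f_0,f_1$, and a 4-ary symbol $h$. The *numerals* are $\bar i:=succ^i(0)$ for $0\le i\le\lambda$. The term $\varepsilon$ is the *word* of level $0$. If $w$ is a word of level $i<\lambda$, then $f_0(\bar i,w)$ and $f_1(\bar i,w)$ are words of level $i+1$. Numerals, words and $\bot$ are *data*. A *record* is a term with root $g$, $g'$ or $h$ whose arguments are data. All these terms have size $O(\lambda^2)$.

For an equivalence $\sim$ on records, the elements of $\mathcal B(\sim)$ are the data and the $\sim$-classes. To apply a symbol, first replace each argument that is a $\sim$-class by $\bot$, and then form the term. The result is this term if it is data, its class if it is a record, and $\bot$ otherwise.

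*The targets.* The *shapes* are $\bot$, the numerals, $\varepsilon$ (of level $0$), and the terms $f_b(\bar i,x)$ with $i<\lambda$ (of level $i+1$). Let $E_0$ consist of the following equations, with no variable repeated on the left:

- $\varphi(\vec x,\psi(\vec y),\vec z)\approx\varphi(\vec x,\bot,\vec z)$, for each non-constant $\varphi$, each argument position, and $\psi\in\{g,g',h\}$;
- $succ(u)\approx\bot$, for each shape $u$ that is not a numeral $\bar i$ with $i<\lambda$;
- $f_b(u,u')\approx\bot$, for shapes $u,u'$, unless $u=\bar i$ with $i<\lambda$ and $u'$ has level $i$.

A shape of level $i$ always evaluates to a word of level $i$ or to $\bot$. Hence $E_0$ holds in every $\mathcal B(\sim)$. Each data term is an instance of a shape, so by induction $E_0$ proves every ground term equal to a data term or a record.

For each of the $2^\lambda$ words $s$ of level $\lambda$, let $E_s$ consist of $E_0$ and
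$$g(y)\approx h(s,y,\bar\lambda,y),\qquad h(s,y,\overline{i+1},f_b(\bar i,z))\approx h(s,y,\bar i,z),\qquad h(s,y,\bar0,\varepsilon)\approx g'(y),$$
for $i<\lambda$ and $b\in\{0,1\}$. Then $\|E_s\|=O(\lambda^3)$. Substituting data for $y,z$ and evaluating the arguments turns these equations into pairs of records. Let $\sim_s$ be the equivalence they generate. The algebra $\mathcal B(\sim_s)$ satisfies $E_s$, and $E_s$ proves each generating pair. So the ground theory of $E_s$ is that of $\mathcal B(\sim_s)$.

Call $h(s,y,\bar i,z)$ *good* if $z$ is a word of level $i$. Call $g(y)$ good if $y$ is a word of level $\lambda$, and call every $g'(y)$ good. Each generating pair preserves $y$ and goodness. Removing letters one at a time shows that the good records with a given $y$ form one class. The remaining generating pairs can be directed as $g(y)\to h(s,y,\bar\lambda,y)$ and $h(s,y,\bar i,z)\to h(s,y,\overline{i+1},\bot)$. These steps are deterministic and end within $\lambda+1$ moves. Thus $\sim_s$, and with it the ground word problem, is decidable in polynomial time.

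*The adversary's algebra.* Let $\sim$ identify $g(w)$ with $g'(w)$ for words $w$ of level $\lambda$, and nothing else. Put $\mathcal B:=\mathcal B(\sim)$, with ground theory $\theta$. By the previous paragraph, $\sim_s$ and $\sim$ agree on the records not of the form $h(s,\dots)$. So $E_s$ disagrees with $\theta$ on an equation only if one side has root $h$ and a first argument of value $s$. For a given equation, this happens for at most two $s$. The targets are distinct, since only $E_s$ proves $g(\varepsilon)\approx h(s,\varepsilon,\bar\lambda,\varepsilon)$.

*Presentations of $\theta$ are large.* Let $H$ have ground theory $\theta$. Its equations hold in $\mathcal B$, because every element is the value of a ground term. Fix a word $w$ of level $\lambda$ and a derivation from $g(w)$ to $g'(w)$. Take the first step that leaves the set of terms $g(t)$ with $t$ of value $w$. Steps below the root preserve argument values, so this step applies an equation $l\approx r$ of $H$, suitably oriented, at the root.

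The side $l$ is not a variable $x$. Otherwise $r\ne x$, and the value of $r$ would be the same whether $x$ is assigned $\bot$ or a class of records. So $l=g(l')$.

Suppose $l'$ contains a variable, and assign $\bot$ to all variables. Then $l'$ evaluates to $\bot$ or to a class of records, so $l$ evaluates to the singleton class $\{g(\bot)\}$. Hence $r$ also has root $g$. The result of our step then has root $g$ and value $\{g(w),g'(w)\}$, so its argument has value $w$. This contradicts the choice of the step.

Thus $l$ is ground, with value $\{g(w),g'(w)\}$. Different words require different equations, so $|H|\ge2^\lambda$. Lemma 11 with $L=M=2^\lambda$ completes the proof. ■

### 5.3 Dependence on the Arity

**Theorem 13** *For $k\ge1$ and a prime $q\ge2k$, there is a family of non-collapsing shallow presentations with $d=3k+1$ and $|\Sigma|+\|E\|=O(k^5q^2)$ on which every learner needs at least $(q^k-1)/2$ steps. This holds with counter-examples of size $O(k)$. For each such $d$, the time needed is therefore $\Omega((|\Sigma|+\|E\|)^{(d-1)/6})$.*

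**Proof** Take constants $c_{i,v}$ for $1\le i\le2k$ and $v\in\mathbb F_q$, called *letters*. A *codeword* is a tuple $(c_{1,p(1)},\dots,c_{2k,p(2k)})$, where $p$ is a polynomial over $\mathbb F_q$ of degree less than $k$ (Reed and Solomon, 1960). There are $q^k$ codewords, and distinct codewords agree in fewer than $k$ positions.

The code is defined by $k$ linear conditions. It is therefore recognized by an acyclic branching program with $O(k^2q)$ states, which checks the conditions in turn while storing a partial sum. On reading anything other than a letter $c_{i,v}$ at position $i$, the program rejects. Call its initial state $init$ and its final states $acc$ and $rej$. Let $\Gamma$ consist of the letters, the states, and two further constants $yes$ and $no$. Put $\Sigma:=\Gamma\cup\{g:2k,\ h:3k+1\}$.

The algebra $\mathcal B$ has domain $\Gamma$. In it, $g$ gives $yes$ on codewords and $no$ elsewhere, and $h$ always gives $no$. For each of the $q^k$ tuples $\vec s\in\{c_{1,v}\mid v\in\mathbb F_q\}^k$, define $\mathcal B_{\vec s}$ in the same way, except that $h(\vec s,z,\vec x)=yes$ when $z$ is a state from which the program accepts $\vec x$. Let $E_{\vec s}$ consist of:

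- $g(\vec x)\approx h(\vec s,init,\vec x)$;
- $h(\vec s,z,\vec x)\approx h(\vec s,z',\vec x)$ with $x_i$ replaced by $c$, whenever state $z$ reads position $i$ and moves to $z'$ on $c\in\Gamma$;
- $h(\vec s,acc,\vec x)\approx yes$, and $h(\vec s,c,\vec x)\approx no$ whenever $c\in\Gamma$ is $rej$ or is not a state;
- $h(\vec y,y',\vec x)\approx no$ with $y_j$ replaced by $c$, for each $j\le k$ and each constant $c\ne s_j$.

These equations hold in $\mathcal B_{\vec s}$ and reduce every ground term to a constant, so they present its ground theory. They have the stated size, and different $\vec s$ give different theories. In all these algebras, $yes$ and $no$ are interchangeable as arguments. Hence a term has different values in $\mathcal B$ and $\mathcal B_{\vec s}$ only if it has the form $h(\vec s,\dots)$. On each ground equation, at most two targets disagree with $\mathcal B$.

Let $H$ present the ground theory of $\mathcal B$, and fix a codeword $\vec w$. In a derivation from $g(\vec w)$ to $yes$, take the first step that changes the term. A letter is equivalent only to itself, so this step applies some $l\approx r$ at the root. Non-variable terms take at most two values, so $l$ is not a variable. Thus $l=g(l_1,\dots,l_{2k})$, where each $l_i$ is $w_i$ or a variable.

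Suppose some $l_i$ is a variable. Then $l$ takes exactly the two values $yes$ and $no$, so $r$ has root $g$. The step therefore yields $g(\vec w')$ for a codeword $\vec w'\ne\vec w$. Each variable $l_i$ occurs in $r$, since otherwise changing its value from $w_i$ to $no$ would affect only $l$. It occurs at position $i$, since $w_i$ can stand nowhere else in a codeword. Thus $w'_i=w_i$.

It follows that fewer than $k$ of the $l_i$ are variables. So $l$ displays more than $k$ letters of $\vec w$ and determines $\vec w$. As each equation has two sides, $|H|\ge q^k/2$. Now apply Lemma 11 with $\mu=1$. ■

## 6. Conclusion & Future Work

For bounded arity, all shallow theories are learnable in polynomial time with an optimal number of equivalence queries, while theories with variables at depth two are not learnable in polynomial time. The best exponent for shallow theories is $\Theta(d)$, but we have not determined the constant. The lower bounds concern hypotheses over the target's alphabet, and it would be interesting to know what additional symbols or sorts can achieve. We have also not treated passive learning from positive and negative examples in the collapsing case.

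## References

Dana Angluin. Learning regular sets from queries and counterexamples. *Information and Computation*, 75(2):87–106, 1987.

Dana Angluin. Queries and concept learning. *Machine Learning*, 2(4):319–342, 1988.

Hiroki Arimura, Hiroki Ishizaka, and Takeshi Shinohara. Learning unions of tree patterns using queries. In *Algorithmic Learning Theory*, 1995.

Hiroki Arimura, Hiroshi Sakamoto, and Setsuo Arikawa. Learning term rewriting systems from entailment. In *ILP Work-in-Progress Reports*, 2000.

Franz Baader and Tobias Nipkow. *Term Rewriting and All That*. Cambridge University Press, 1999.

Benjamin Caulfield and Ashish Tiwari. Exact learning of equational theories. Manuscript.

Hubert Comon, Marianne Haberstrau, and Jean-Pierre Jouannaud. Syntacticness, cycle-syntacticness, and shallow theories. *Information and Computation*, 111(1):154–191, 1994.

Lisa Hellerstein, Krishnan Pillaipakkamnatt, Vijay Raghavan, and Dawn Wilkins. How many queries are needed to learn? *Journal of the ACM*, 43(5):840–862, 1996.

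Yifan Jia, Bakh Khoussainov, and Heer Tern Koh. Almost free algebras: from the word problem to elimination of quantifiers. arXiv:2604.23967, 2026.

Donald E. Knuth. A generalization of Dijkstra's algorithm. *Information Processing Letters*, 6(1):1–5, 1977.

Jakub Kopystiański and Jan Otop. Learning tree automata with term rewriting. arXiv:2605.07710, 2026.

Dexter Kozen. Complexity of finitely presented algebras. In *Symposium on Theory of Computing*, pages 164–177, 1977.

Robert Nieuwenhuis. Basic paramodulation and decidable theories. In *Logic in Computer Science*, pages 473–482, 1996.

Irving S. Reed and Gustave Solomon. Polynomial codes over certain finite fields. *Journal of the Society for Industrial and Applied Mathematics*, 8(2):300–304, 1960.

Yasubumi Sakakibara. Learning context-free grammars from structural data in polynomial time. *Theoretical Computer Science*, 76(2–3):223–242, 1990.

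## Appendix

**Proof of Lemma 1** Given an assignment $\delta$, let $\rho$ send $\gamma x$ to $\delta x$ for each variable $x$ of $e$, and fix all other classes. By genericity, $\rho$ is well defined and fixes $P$ and the parameters. So $\delta l=\rho\gamma l$ and $\delta r=\rho\gamma r$ have the same value. For $e[p:=y]$, let $\rho$ also send $p$ to $\delta y$. ■

**Proof of Theorem 2** Suppose first that no side in $E$ is a variable. In a ground derivation, a step below the root does not change the signature of the term. A step at the root replaces it by an $\equiv_{[R]}$-equivalent signature. So (B1) always holds for $[R]$.

Now let $E$ be any shallow presentation. If $|A|=1$, the empty set is a base, so assume $|A|\ge2$. We build up the classes by merging, and control the number of essentially different signatures in each part.

*The graph of a partition.* Consider a partition of the ground terms into *blocks*, each contained in a class. The vertices of its graph are the blocks and the signatures with blocks as entries. Each equation of $E$ and each assignment of blocks to its variables give an edge between the two resulting sides, where a ground argument is read as its block. For a ground term $t$, let $\hat t$ be the vertex formed by its root symbol and the blocks of its arguments.

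Since $A$ satisfies $E$, we have:

> ($*$) If a map $\phi$ from blocks to classes sends each block meeting $R$ to the class containing it, then $\phi$ takes connected vertices to sides of equal value.

If a block $K$ misses $R$, we may vary $\phi(K)$ alone. Since $|A|\ge2$, this gives:

> ($**$) A block that misses $R$ is an entry of every vertex connected to it.

*The invariant.* Call the partition *controlled* if each block $K$ has a subset $W(K)$ such that:

1. for every $t\in K$, the vertex $\hat t$ is connected to $K$ or to some $\hat w$ with $w\in W(K)$;
2. $|W(K)|\le\max\{1,|K\cap R|\}$;
3. if $K$ meets $R^*$, then $W(K)\subseteq R^*$.

The partition into singletons is controlled, with $W(K)=K$.

Say that the vertex $K$ and the vertices $\hat t$ with $t\in K$ *belong to* $K$. Distinct blocks $K,K'$ are *linked* if some connected component $Z$ contains a vertex belonging to each. By ($*$), linked blocks lie in the same class. We show that merging them keeps the partition controlled. Merging preserves connections, so only the new block needs attention.

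If $Z$ contains both vertices $K$ and $K'$, then both blocks meet $R$, by ($**$). The set $W(K)\cup W(K')$ satisfies all three conditions.

Otherwise, name the blocks so that $K'\notin Z$. By condition 1, there is $w'\in W(K')$ with $\hat w'\in Z$. We may assume that $K$ meets $R^*$ whenever $K'$ does. Indeed, if $K\notin Z$, this is a matter of naming the two blocks. If $K\in Z$ and $K'$ meets $R^*$, then $w'\in R^*$, and by ($**$) the block $K$ meets $R$ or contains an argument of $w'$.

Give the merged block the set $W(K)\cup(W(K')\setminus\{w'\})$. Condition 1 holds because $Z$ contains $K$ or some $\hat w$ with $w\in W(K)$. Condition 2 holds because
$$\max\{1,j\}+\max\{1,j'\}-1\le\max\{1,j+j'\}$$
for integers $j,j'\ge0$. For condition 3, if $K'$ meets $R^*$, both old sets lie in $R^*$. If only $K$ meets $R^*$, then $W(K')=\{w'\}$ and the new set is $W(K)$.

*Passing to classes.* Consider a ground rewrite step. The blocks of the replaced subterm and its replacement are equal or linked by an edge. Once they are merged, the two parent terms have the same vertex, so their blocks are equal or linked. Continuing upwards, finitely many merges put both ends of the step in one block. Therefore every finite subset of a class lies in a single block of some controlled partition.

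Apply this to $U\cup(a\cap R^*)$, where $U$ is a non-empty finite subset of a class $a$. By ($*$), connected vertices become $\equiv_{[R]}$-equivalent when blocks are replaced by their classes. We obtain a set $W\subseteq a$ such that:

- $|W|\le\max\{1,|a\cap R|\}$, and $W\subseteq R^*$ if $a\in[R]$;
- for each $t\in U$, either $sig(t)\equiv_{[R]}a$ or $sig(t)\equiv_{[R]}sig(w)$ for some $w\in W$.

*The base.* For $a\in[R]$ there are only finitely many candidates for $W$. One of them, $W_a$, works for all $t\in a$, since otherwise we could collect one failure of each candidate in $U$. Let $P$ consist of $[R]$ and the classes of the arguments of the terms in these sets $W_a$. Then $P\subseteq[R^*]$ and $|P|\le|R|+d|R|$.

Let $u,v$ be ground signatures of value $a$, with $v$ proper. Each is the signature of a term in $a$. If $a\in[R]$, then $sig(w)\equiv_P a$ for every $w\in W_a$, since all the entries involved lie in $P$. Hence $u\equiv_P a\equiv_P v$.

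If $a\notin[R]$, let $U$ consist of terms with signatures $u$ and $v$. Then $|W|\le1$. Any signature that is $\equiv_{[R]}$-equivalent to $a$ has $a$ as an entry, as one sees by moving $a$ alone. So $v\equiv_{[R]}sig(w)$ for the unique $w\in W$. Either $u\equiv_{[R]}sig(w)$, which gives (B1), or $u\equiv_{[R]}a$, which gives (B2). ■

Two facts are used below. Let $P$ be a base, and let $\gamma$ be $P$-generic for an equation $l\approx r$ in which $l$ is a signature. Let $v$ be a proper signature with the same value as $\gamma l$.

**(G1)** *If $l$ is not projective, then $\gamma l\equiv_P v$.* Otherwise (B2) gives $\gamma l\equiv_P\gamma z$ for an entry $z$ of $l$, and $l\approx z$ is valid by Lemma 1.

**(G2)** *Suppose $r$ is a variable, $\gamma l$ has value $\gamma r$, and $\gamma l\equiv_P v$. Then the equation becomes false when $\gamma r$ is changed to any other class $b$.* Let $\rho$ send $\gamma r$ to $b$ and fix everything else. By genericity, $\rho$ fixes $P$, and $\rho\gamma l$ is the new instance of $l$. Since $v$ is proper, $\rho v=v$. So the left side keeps the value $\gamma r\ne b$.

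**Proof of Lemma 3** Replace each projective side by an entry to which it is validly equal. Then replace each side that is a single parameter by a proper signature of that value. These changes preserve the values of the sides under all assignments. Each side is now a variable or a non-projective signature.

Choose a $P$-generic assignment $\gamma$ into $T$. Both sides have the same value under $\gamma$. If both are variables, they are the same variable. If both are signatures, (G1) gives $\gamma l\equiv_P\gamma r$, and Lemma 1 applies. If one is a signature and the other a variable, then (G1) and (G2) show that the equation fails on $T$, because $|T|\ge2$. ■

**Proof of Lemma 4** (a) Let $t=f(t_1,\dots,t_k)$. By induction, $F^\tau$ proves $t\approx f(\tau([t_1]),\dots,\tau([t_k]))$. Take a member of $F$ and an assignment $\gamma$ that explain $t$. The substitution $x\mapsto\tau(\gamma x)$ turns the corresponding equation of $F^\tau$ into $f(\tau([t_1]),\dots,\tau([t_k]))\approx\tau([t])$.

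(b) Since $P$ is a base, $sig(t)\equiv_P w$, where either $w=\beta([t])$, or $w=[t]$ is an entry of $sig(t)$. In $sig(t)\approx w$, replace each class outside $C$ by its own variable. If no entry lies in $P\setminus C$, the assignment that undoes this replacement is $P$-generic. By Lemma 1 the resulting equation is valid, so it lies in $F$ and explains $t$. ■

**Proof of Proposition 5** We first observe that if $e=(l\approx r)$ is tight and $e[p:=x]=(l'\approx r')$ is valid, then the latter is tight. Substituting $p$ for $x$ preserves validity. So if $l'$ or $r'$ were projective, $l$ or $r$ would be too, which settles form (I). In form (II), validity of $l'[r':=y]\approx r'$ would likewise give validity of $l[r:=y]\approx r$.

If $|A|=1$, every set is a base. Otherwise let $u,v$ be ground signatures of value $a$, with $v$ proper. There are three cases.

- If $u$ is proper, then $u\approx v$ is tight of form (I).
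- If $a$ is an entry of $u$ and $u[a:=y]\approx a$ is not valid, then $u\approx a$ is tight of form (II).
- Otherwise $u[a:=y]$ has the constant value $a$, which is not among its entries. As $|A|\ge2$, it is not projective. So $u[a:=y]\approx v$ is tight of form (I).

In the tight equation obtained, replace the inessential parameters by fresh variables one at a time. Each replacement preserves validity by definition, and hence tightness. The result is a valid equation with parameters in $\mathcal{EC}$, so the two sides of any instance are $\equiv_{\mathcal{EC}}$-equivalent. This gives (B1) in the first and third cases and (B2) in the second. Thus $\mathcal{EC}$ is a base.

Every ground consequence of $E_{can}$ is true in $A$. By Lemma 4 with $P=C=\mathcal{EC}$, the presentation $E_{can}$ proves every ground term equal to the least term of its class. Hence $E_{can}\equiv_G E$. ■

**Proof of Lemma 6** Let $e=(l\approx r)$ be tight. Let $p$ be a parameter that is neither in $P$ nor an entry of any $v_a$. We show that $e[p:=y]$ is valid. Generic assignments exist because $|A\setminus P|\ge2d$.

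In form (I), take a $P$-generic $\gamma$. Then (G1) gives $\gamma l\equiv_P\gamma r$, and Lemma 1 applies. In form (II) with $r$ a variable, again take a $P$-generic $\gamma$. Since $e$ is valid, (G2) rules out (B1) for $\gamma l$. So (B2) gives $\gamma l\equiv_P\gamma r$, and Lemma 1 applies.

There remains form (II) with $r$ a parameter $a$. Put $v:=v_a$ if $a\in P$, and otherwise let $v$ be any proper signature of value $a$. Take $\gamma$ to be $P$-generic for $l\approx v$. It is also generic for $e$, since $a$ is an entry of $l$. If $\gamma l\equiv_P a$, Lemma 1 applies to $e$.

Otherwise $\gamma l\equiv_P v$, and Lemma 1 applies to $l\approx v$. If $a\notin P$, it makes $l[a:=y]\approx v$ valid, contradicting (II). Hence $a\in P$, so $p\ne a$ and $p$ is not an entry of $v$. Lemma 1 now makes $l[p:=y]\approx v$ valid, and with it $e[p:=y]$. ■

**Proof of Lemma 7** We use induction on $j$. If the class of the term is in $[R^*]$, its size is at most $\|E\|$. Otherwise $j\ge1$. The arguments are least terms whose subterms avoid the class of the whole term, so they meet at most $j-1$ classes outside $[R^*]$. The size is then at most $1+d(d+1)^{j-1}(\|E\|+1)\le(d+1)^j(\|E\|+1)$. ■

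**Proof of Theorem 8** Let $P$ be a base with $n$ elements. If $|A\setminus P|<2d$, then $|\mathcal{EC}|\le|A|<n+2d$. Otherwise Lemma 6 gives $|\mathcal{EC}|\le(d+1)n$. The bound on $|E_{can}|$ follows from (1).

If $|A\setminus[R^*]|<2d$, Lemma 7 bounds the size of every least term. Otherwise apply Lemma 6 to the base $[R^*]$, taking for $v_a$ the signature of a smallest term in $a\cap R^*$. This signature is proper and has entries in $[R^*]$, because $R^*$ is subterm-closed. So $\mathcal{EC}\subseteq[R^*]$, and every essential class contains a term of size at most $\|E\|$. ■
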